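\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Halfspace Complexity of Maximal Admissible Robust Positive Invariant Sets: Worst-Case, Generic Planar and Smoothed Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal admissible robust positive invariant (MARPI) set of a quadratically stable system with $L$ parameter vertices and additive disturbances is computed by a backward iteration that discards redundant halfspaces. Without discarding, $N$ passes produce of the order of $L^N$ halfspaces. The bound on $N$ grows like $\ln(1/f_{\min})$ as the margin $f_{\min}$ between the minimal RPI set and the constraints closes. We prove that discarding removes the exponential growth in two settings. For second-order systems, any disturbance polytope that contains the origin but not as a vertex, and almost every choice of parameter vertices, $e^{o(N)}$ halfspaces are kept. In every dimension, after an arbitrarily small smooth random rounding of the disturbance set, almost surely $e^{O(\sqrt N)}$ halfspaces are kept for almost every choice of vertices, and $N^{O(1)}$ for a dense set of rational vertices. These bounds hold simultaneously for all constraint polytopes with a non-empty MARPI set. Some genericity is necessary: the MARPI set of an explicit second-order system with two vertices has at least $f_{\min}^{-1/16}/3$ edges.
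\end{abstract}

\section{Introduction}
Invariant sets enter predictive controllers, reference governors and safety filters as lists of linear inequalities \cite{bm}, and the length of the list determines the cost of using them. For a time-invariant system, each step of the classical construction \cite{gt,kg} adds a bounded number of inequalities. Under parametric uncertainty with $L$ vertices, each inequality has $L$ successors, so the list may grow exponentially.

The usual remedy, used by Pluymers et al.\ \cite{pl} for systems without disturbances, is to keep a successor only if a linear program shows that it is not redundant. Dey and Bhasin \cite{db} apply it to the maximal admissible robust positive invariant (MARPI) set of systems with both parametric and additive uncertainties. Using the minimal RPI (mRPI) set \cite{kou}, they define a margin $f_{\min}$ whose sign decides whether the MARPI set is non-empty. For $f_{\min}>0$ they bound the number $N$ of passes by $\ln(1/f_{\min})/\ln(1/\lambda)+O(1)$, where $\lambda$ is the contraction factor. Wang and Axehill \cite{wa} treat general linear difference inclusions, compare three implementations, and report the effect of redundancy removal numerically.

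The only general bound we know on the number of halfspaces is the one that ignores redundancy removal:
\begin{equation}\label{trivial}
O(L^N)=O\big(f_{\min}^{-\ln L/\ln(1/\lambda)}\big).
\end{equation}
For $L=4$ and $\lambda=0.9$ the exponent exceeds $13$. Small margins are met whenever one seeks the largest tolerable disturbance or the tightest feasible constraints \cite{sd}. The efficiency of the method in this regime is therefore unexplained.

In this paper, we prove the following for quadratically stable systems.
\begin{itemize}
\item In the plane, fix a disturbance polytope that contains the origin, but not as a vertex. For almost every tuple of parameter vertices, the algorithm keeps $f_{\min}^{-o(1)}$ halfspaces (Theorem~\ref{planar}).
\item In any dimension, round the disturbance set by an arbitrarily small smooth random perturbation. Almost surely, the algorithm keeps $\exp O(\sqrt{\ln(1/f_{\min})})$ halfspaces for almost every tuple, and $(\ln(1/f_{\min}))^{O(1)}$ for a dense set of rational tuples (Theorem~\ref{smooth}). It follows that, for almost every tuple, the exponent in \eqref{trivial} can be replaced by any given positive number on an open dense set of disturbance polytopes (Corollary~\ref{poly}).
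\item For an explicit planar system with $L=2$, the MARPI set has at least $f_{\min}^{-1/16}/3$ edges (Theorem~\ref{lower}).
\end{itemize}
The upper bounds place no restriction on $\lambda<1$, on $L$ or on the conditioning of the vertices, and their exceptional sets do not depend on the constraints. The starting point is that a halfspace can survive only if its switching sequence is almost a worst case for one constraint row. Exponential growth thus requires exponentially many tied worst cases.

The closest counting results that we know are those of Wu and He \cite{wh}, who bound the number of vertices of forward reachable hulls for special disturbance-free matrix families. Bochi and Rams \cite{br} prove zero entropy of extremal planar products under domination and non-overlapping hypotheses, neither of which is assumed here. Our comparison of one parameter value with a whole interval of values is related to the simultaneous projection theorems of \cite{bss}, which assume transversality. The random model follows smoothed analysis \cite{st}, and our use of it borrows from the winner-gap method \cite{bv} and from generic bounds on the number of minimizers \cite{bc}. The Diophantine estimate is of the type proved in \cite{kr}. The lower bound uses the known fact that parabolic arcs are self-affine \cite{bk}.

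\textit{Notations and Definitions:} $|\cdot|$ denotes the Euclidean norm of a vector, the length of a word, or the size of a finite set, and $\|\cdot\|$ is the spectral norm. The \emph{direction} of $u\neq0$ is $u/|u|$. Words are formed from the letters $1,\dots,L$, and $w|j$ is the prefix of $w$ of length $j$. We write $\phi_w\triangleq\phi_{w_1}\cdots\phi_{w_k}$ and, for a row vector $u$, $u_w\triangleq u\phi_w$. The support function of $\mathbf D$ is $h(u)\triangleq\max_{d\in\mathbf D}ud$. ``Almost every'' refers to Lebesgue measure. The constants $C$ and $c$ are positive and may change from line to line.

\section{Problem Formulation}
Let $n,L\geq2$. After closing the loop with a fixed gain as in \cite{db}, the system is
\begin{gather}
x_{t+1}=\Phi_tx_t+d_t\in\mathbb R^n,\\
\Phi_t\in\mathrm{conv}\{\phi_1,\dots,\phi_L\},\quad d_t\in\mathbf D,\nonumber
\end{gather}
where $\mathbf D$ is compact, convex and contains the origin. The state and input constraints form a bounded polytope $\mathbf S_0$, given by $n_0$ inequalities $ax\leq b$. Let $\bar x\triangleq\max_{\mathbf S_0}|x|$, and let $\bar F$ be the largest $|a|$.

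The vertices $\phi_i$ are assumed invertible and quadratically stable. We work in coordinates in which
\begin{equation}
\|\phi_i\|\leq\lambda<1,\qquad\|\phi_i^{-1}\|\leq1/\mu .
\end{equation}
The MARPI set $\mathbf S$ consists of the initial states all of whose trajectories remain in $\mathbf S_0$. It is described by the inequalities
\begin{equation}\label{rows}
a_wx\leq b-\sum_{j<|w|}h(a_{w|j})
\end{equation}
for all constraints $(a,b)$ and all words $w$ \cite{db}. Define
\begin{equation}\label{V}
V(u)\triangleq\max_{w}\sum_{j\geq0}h(u_{w|j})=h(u)+\max_iV(u\phi_i),
\end{equation}
where $w$ ranges over infinite words. This is the support function of the closed convex hull of the mRPI set. It is non-negative and has Lipschitz constant $\Lambda\triangleq\max_{\mathbf D}|d|/(1-\lambda)$. The margin is $f_{\min}\triangleq\min_{(a,b)}(b-V(a))$, and $\mathbf S\neq\emptyset$ iff $f_{\min}\geq0$ \cite{db}. We assume $f_{\min}\geq0$ throughout.

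Algorithm~1 of \cite{db} starts by storing the constraints. In each pass, it forms $(a\phi_i,\,b-h(a))$ for every letter $i$ and every $(a,b)$ stored before that pass. It stores such a successor if some point satisfies all the stored inequalities and violates the successor. It stops after a pass that stores nothing, and the stored inequalities then describe $\mathbf S$. The set $\mathbf D$ is used only through $h$.

The \emph{objective} is to bound the number $M(N)$ of inequalities stored within the first $N$ passes. These passes solve at most $NLM(N)$ linear programs in $n$ variables.

\section{Reformulation of the Objective}
Define the \emph{regret} of a finite word $w$ from $u$ by
\begin{equation}
R_u(w)\triangleq V(u)-\sum_{j<|w|}h(u_{w|j})-V(u_w).
\end{equation}
By \eqref{V}, it is non-negative and positively homogeneous in $u$, and $R_u(vw)=R_u(v)+R_{u_v}(w)$. Put
\begin{align*}
G(m,\eta)&\triangleq\max_{|u|=1}\big|\{w:|w|=m,\ R_u(w)\leq\eta\}\big|,\\
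\Gamma(t)&\triangleq\max_{|u|=1}\big|\{w:|w|=t,\ R_u(w)\leq\bar x|u_w|\}\big|,\\
H&\triangleq\inf_{m\geq1}\tfrac1m\ln G(m,0).
\end{align*}
The number $H$ measures the growth of exactly tied worst cases. It does not depend on the constraints, the coordinates or the scaling of $\mathbf D$.

\begin{lemma}\label{reduce}
\emph{(a)} $M(N)\leq n_0\sum_{t=0}^N\Gamma(t)$, and
\begin{equation}\label{rec}
\Gamma(t)\leq G(m,\bar x\lambda^t)\,\Gamma(t-m),\qquad1\leq m\leq t.
\end{equation}
\emph{(b)} If $f_{\min}>0$, nothing is stored in a pass with index above $N_*\triangleq\ln(\bar x\bar F/f_{\min})/\ln(1/\lambda)$.\\
\emph{(c)} For each $\gamma>H$, $M(N)\leq Ce^{\gamma N}$, where $C$ depends on the constraints only through $n_0$ and $\bar x$.\\
\emph{(d)} $H$ is upper semicontinuous in $(\phi_1,\dots,\phi_L,\mathbf D)$, with the Hausdorff metric on $\mathbf D$.
\end{lemma}
\begin{proof}
A successor that has been tested once is implied by the stored inequalities from then on. Hence pass $t$ stores only inequalities \eqref{rows} with $|w|=t$, each at most once. The right-hand side of \eqref{rows} equals $(b-V(a))+R_a(w)+V(a_w)$. A stored successor is violated somewhere in $\mathbf S_0$, so
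\[
f_{\min}+R_a(w)<\bar x|a_w|\leq\bar x\bar F\lambda^t .
\]
This gives (b) and the first part of (a). If $vw$ is counted by $\Gamma(t)$ and $|v|=m$, then $R_u(v)\leq\bar x\lambda^t$ and $R_{u_v}(w)\leq\bar x|u_{vw}|$. This gives \eqref{rec}.

The regret of a fixed word is continuous in $u$ and in the system. By compactness of the sphere, for fixed $m$, the value $G(m,\eta)$ at small $\eta$ and nearby systems is at most the value $G(m,0)$ at the given system. This proves (d). Choosing $m$ with $G(m,0)<e^{\gamma m}$ in \eqref{rec} proves (c).
\end{proof}

\section{Planar Systems with Polytopic Disturbances}
\begin{theo}\label{planar}
Let $n=2$, and let $\mathbf D$ be a polytope that contains the origin, but not as a vertex. Then $H=0$ for almost every quadratically stable tuple $(\phi_1,\dots,\phi_L)$. For such a tuple, every $\gamma>0$ and all constraints with $f_{\min}\geq0$, we have $M(N)\leq Ce^{\gamma N}$. If $f_{\min}>0$, the algorithm stores at most $Cf_{\min}^{-\gamma}$ inequalities in all. The constants depend on the constraints only through $n_0$, $\bar x$ and $\bar F$.
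\end{theo}

The proof varies a single scalar: we take $\phi_i=\sigma A_i$, so that the direction of $u_w$ does not depend on $\sigma$. The $A_i$ are invertible and satisfy
\begin{equation}\label{gen}
\det\big[A_id_1-A_{i'}d_2,\ A_g(A_jd_3-A_{j'}d_4)\big]\neq0
\end{equation}
for all letters $i\neq i'$ and $j\neq j'$, all words $g$ that begin with $i$, and all vertices $d_1,\dots,d_4$ of $\mathbf D$.

Almost every tuple satisfies \eqref{gen}. To see that the determinant is a non-zero polynomial, we may assume $j'\neq i$, since $(j,d_3)$ and $(j',d_4)$ can be exchanged. Replace each $A_l$ by $s_lA_l$ and remove the scalar factor coming from $A_g$. The coefficient of $s_is_j$ is then $\det[A_id_1,A_gA_jd_3]$. As $d_1,d_3\neq0$, it is non-zero when all $A_l$ equal a suitable rotation.

Condition \eqref{gen} is invariant under common scaling and changes of coordinates. On each ray of tuples, the quadratically stable part is covered by countably many compact segments, each with a common contraction norm. By Fubini's theorem, it suffices to assume $\|A_i\|\leq1$ and \eqref{gen}, and to prove $H(\sigma)=0$ for almost every $\sigma$ in a compact interval $Q_0\subset(0,1)$.

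Call a set of words of length $k$ \emph{tied} at $\sigma$ if all have zero regret from one unit row. Let $\mathcal C_\sigma(k)$ be the family of tied sets. A given set is tied on a closed set of $\sigma$, so all quantities below are measurable.

Fix an integer $T\geq2$. Three words are \emph{staggered} if their prefixes of length $T$ are distinct and they can be ordered as $w,w',w''$ so that $w$ shares a strictly longer prefix with $w''$ than with $w'$. Any $L+1$ distinct words of length $T$ include three staggered ones. Indeed, after their longest common prefix, two of them continue with the same letter and a third with another.

\begin{lemma}\label{triple}
There are $C,c_0>0$, depending on $T$, $Q_0$, $\mathbf D$ and the $A_i$, such that any three staggered words of length $k\geq T$ are tied on a set of $\sigma\in Q_0$ of measure at most $Ce^{-c_0k}$.
\end{lemma}
\begin{proof}
See subsection \textit{A} in the Appendix.
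\end{proof}

A union bound over all triples would lose a factor $L^{3k}$. To avoid it, we use a weighted count of tied sets that is submultiplicative. Fix $r\geq2$. Let $\mathcal C$ be a family of sets of words of one length, closed under taking subsets. A finite list $(f_l)$ of non-negative functions on the words is a \emph{packing} for $\mathcal C$ if each $f_l$ is supported in a member of $\mathcal C$ and $\sum_lf_l(w)^r\leq1$ for every $w$. Put
\begin{equation}
Z(\mathcal C)\triangleq\sup_{\text{packings}}\ \sum_l\Big(\sum_wf_l(w)\Big)^r .
\end{equation}
For words of length $k$, H\"older's inequality gives $Z\leq L^{rk}$.

Suppose that, for each member of $\mathcal C$, its prefixes of a fixed length form a member of $\mathcal C'$, and the suffixes following any one prefix form a member of $\mathcal C''$. Then
\begin{equation}\label{sub}
Z(\mathcal C)\leq Z(\mathcal C')Z(\mathcal C'').
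\end{equation}
Indeed, $g_l(v)\triangleq\sum_wf_l(vw)$ satisfies $\sum_lg_l(v)^r\leq Z(\mathcal C'')$ for each $v$, so $(Z(\mathcal C'')^{-1/r}g_l)$ is a packing for $\mathcal C'$.

Thus $Z_\sigma(k)\triangleq Z(\mathcal C_\sigma(k))$ is submultiplicative. Since $Z_\sigma(k)\geq G(k,0)^r$,
\begin{equation}\label{P}
P(\sigma)\triangleq\lim_{k\to\infty}\tfrac1k\ln Z_\sigma(k)\geq rH(\sigma).
\end{equation}
For a packing for $\mathcal C_\sigma(k)$, let $g_l^*$ be the $(L+1)$-th largest of the numbers $g_l(v)$ with $|v|=T$. Let $Y_\sigma(k)$ be the supremum of $\sum_l(g_l^*)^r$ over all packings. The next lemma shows that this branching part of $Z$ is exponentially small on average.

\begin{lemma}\label{average}
For every $\sigma^*\in Q_0$ and $\epsilon>0$, there are a neighborhood $Q$ of $\sigma^*$ in $Q_0$ and a constant $C$ such that
\[
\int_QY_\sigma(k)\,d\sigma\leq Ce^{k(P(\sigma^*)+\epsilon-c_0/3)}\qquad\forall k\geq T.
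\]
\end{lemma}
\begin{proof}
See subsection \textit{B} in the Appendix.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{planar}:}
Suppose that $H(\sigma)>\gamma>0$ on a set of positive measure. Choose $T$ and $r$ with $(1/T+1/r)\ln L<\gamma$, and put $\epsilon=c_0/12$. Pass to a subset $E$ of positive measure on which $P$ varies by at most $\epsilon$, and let $\sigma^*\in E$ be a density point of $E$.

By Lemma~\ref{average}, the series $\sum_ke^{-k(P(\sigma^*)-2\epsilon)}Y_\sigma(k)$ has finite integral over $Q$. Hence some $\sigma\in E$ satisfies
\[
Y_\sigma(k)=O\big(e^{k(P(\sigma)-\epsilon)}\big).
\]
For any packing,
\begin{gather*}
\sum_wf_l(w)\leq L\max_{|v|=T}g_l(v)+L^Tg_l^*,\\
\sum_l\max_{|v|=T}g_l(v)^r\leq L^TZ_\sigma(k-T).
\end{gather*}
Minkowski's inequality gives
\[
Z_\sigma(k)^{1/r}\leq L^{1+T/r}Z_\sigma(k-T)^{1/r}+L^TY_\sigma(k)^{1/r}.
\]
Iterating this inequality yields
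\[
\frac{P(\sigma)}r\leq\max\Big\{\Big(\frac1T+\frac1r\Big)\ln L,\ \frac{P(\sigma)-\epsilon}r\Big\}.
\]
This contradicts $P(\sigma)/r\geq H(\sigma)>\gamma$. So $H=0$ almost everywhere, and the remaining statements follow from Lemma~\ref{reduce}(b) and (c). \hfill$\blacksquare$

\section{Systems of Any Order with Rounded Disturbances}
We first define the random rounding. Let $\psi:\mathbb R^n\to[0,1]$ be smooth, with $\psi(y)=1$ for $|y|\leq1$ and $\psi(y)=0$ for $|y|\geq2$. For $j\geq1$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated set of unit rows. For $z\in\mathcal N_j$, put
\[
\psi_{j,z}(u)\triangleq|u|\,\psi\big(2^j(u/|u|-z)\big).
\]
Given a compact convex set $\mathbf D_0\ni0$ with support function $h_0$, and any $\rho>0$, define
\begin{equation}\label{round}
h_\xi(u)\triangleq h_0(u)+\rho\Big(|u|+c_n\sum_{j,z}8^{-j}\xi_{j,z}\psi_{j,z}(u)\Big),
\end{equation}
where the $\xi_{j,z}$ are independent and uniform on $[-1,1]$.

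For each $j$, the supports overlap boundedly, and the derivatives up to order two are $O(4^j)$ on the sphere. We can therefore fix $c_n>0$ so that the bracket in \eqref{round} is always convex and lies between $|u|/2$ and $3|u|/2$. Then $h_\xi$ is the support function of a set $\mathbf D_\xi\supset\mathbf D_0$ within distance $3\rho/2$ of $\mathbf D_0$.

For $\beta\geq1$, call the tuple $(\phi_i)$ \emph{$\beta$-Diophantine} if the following hold.
\begin{itemize}
\item All $\phi_i$ and all $\phi_i-\phi_{i'}$ with $i\neq i'$ are invertible.
\item There is $C$ such that every non-empty reduced word of length at most $m$ in the $\phi_i^{\pm1}$ has $n$ eigenvalues at mutual distances at least $e^{-Cm^\beta}$.
\end{itemize}
A reduced word is one in which no $\phi_i$ is adjacent to $\phi_i^{-1}$.

\begin{lemma}\label{dioph}
Almost every tuple is $2$-Diophantine. The $1$-Diophantine tuples with rational entries are dense.
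\end{lemma}
\begin{proof}
See subsection \textit{C} in the Appendix.
\end{proof}

\begin{theo}\label{smooth}
Let the vertices be quadratically stable and $\beta$-Diophantine, and let $\mathbf D=\mathbf D_\xi$. Almost surely, $H=0$ and, for all constraints with $f_{\min}\geq0$ and all $N\geq1$,
\[
M(N)\leq\begin{cases}CN^{\nu},&\beta=1,\\ C\exp(\nu N^{1-1/\beta}),&\beta>1.\end{cases}
\]
Here $\nu$ depends only on the vertices and $\beta$. The constant $C$ is random and depends on the constraints only through $n_0$ and $\bar x$.
\end{theo}

By Lemma~\ref{reduce}(b), when $\beta=1$ the algorithm computes $\mathbf S$ exactly with $(\ln(1/f_{\min}))^{O(1)}$ linear programs as $f_{\min}\to0^+$.

For a unit row $p$ and letters $i\neq i'$, define the \emph{gap}
\[
\Delta(p,i,i')\triangleq|V(p\phi_i)-V(p\phi_{i'})|,
\]
and let $\Delta(p)$ be the smallest gap at $p$. Gaps are $2\Lambda$-Lipschitz in $p$, where we take $\Lambda$ large enough for all $\xi$.

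Fix $T$ with $2n\lambda^{T+1}/(1-\lambda)\leq\mu/2$. Triples $(p_l,i_l,i_l')$, $l=1,\dots,s$, are \emph{$\kappa$-isolated} if the directions of $p_l\phi_w$ and $p_{l'}\phi_{i_{l'}}$ are more than $\kappa$ apart for all $l,l'$ and $1\leq|w|\leq T$, except when $l=l'$ and $w=i_l$.

\begin{lemma}\label{gap}
\emph{(a)} For each fixed unit row $p$, almost surely $\Delta(p)>0$.\\
\emph{(b)} Fix $s\leq n$ triples that are $\kappa$-isolated, with $\kappa\leq1$. The probability that all their gaps are at most $\eta$ is at most $(C\eta/\kappa^3)^s$, where $C$ depends only on $n$, $\rho$ and $\mu$.
\end{lemma}
\begin{proof}
See subsection \textit{D} in the Appendix.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{smooth}:}
Put $\kappa_m=e^{-K_1m^\beta}$ and $\eta_m=e^{-K_2m^\beta}$. We take $K_1$ large and then $K_2$ large, both depending only on the vertices and $\beta$. We show that there is a constant $B$, also depending only on the vertices, such that almost surely
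\begin{equation}\label{bounded}
G(m,\eta_m)\leq B\quad\text{for all large }m.
\end{equation}

\emph{Step 1: short cycles.} Let $\mathcal F$ be the set of real unit eigenrows of the non-empty reduced words of length at most $2T$. It is finite, because these words have simple eigenvalues. By Lemma~\ref{gap}(a), almost surely there is $\delta\in\{1,\frac12,\frac13,\dots\}$ such that $\Delta>\delta$ within distance $2\delta$ of $\mathcal F$. Since there are countably many $\delta$, we may fix one and work on this event.

Let $\Omega$ be the set of unit rows at distance at least $\delta$ from $\mathcal F$. For $p\in\Omega$, the rows $p\phi_w$ with $|w|\leq T$ have distinct directions, since otherwise $p$ would be an eigenrow of some $\phi_w\phi_{w'}^{-1}$. By compactness, these directions are more than some $\kappa_0\in(0,1]$ apart, uniformly on $\Omega$.

\emph{Step 2: two rare events.} Let $\mathcal E_m$ be the event that $\Delta(e)\leq\sqrt{\kappa_m}$ for some real unit eigenrow $e\in\Omega$ of a non-empty reduced word of length at most $2m$. Lemma~\ref{gap}(b) with $s=1$ gives
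\[
\Pr(\mathcal E_m)\leq C(2L)^{2m}\sqrt{\kappa_m}/\kappa_0^3 .
\]
Next, fix an $\eta_m$-net of the sphere with $O(\eta_m^{1-n})$ points. Let $\mathcal E_m'$ be the event that, for some net point $u$ and some words $v_1,\dots,v_n$ of length less than $m$, the directions of the $u_{v_l}$ form $\kappa_m^2$-isolated triples, with suitable letters, whose gaps are all at most $(1+4\Lambda)\mu^{-m}\eta_m$. Lemma~\ref{gap}(b) with $s=n$ gives
\[
\Pr(\mathcal E_m')\leq C\eta_m^{1-n}L^{nm}\big(\mu^{-m}\eta_m/\kappa_m^6\big)^n .
\]
Both bounds are summable. By the Borel--Cantelli lemma, almost surely neither event occurs for large $m$. Fix such an $m$ and any unit row $u$.

The words of length at most $m$ with $R_u\leq\eta_m$ form a tree. Call $v$ a \emph{fork} if two children $vi_v$ and $vi_v'$ are in the tree, and let $p_v$ be the direction of $u_v$. The difference of the two regrets is $|u_v|$ times a gap, so
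\begin{equation}\label{fork}
\Delta(p_v,i_v,i_v')\leq\mu^{-m}\eta_m .
\end{equation}
In particular, for large $m$, $p_v$ is more than $2\delta$ from $\mathcal F$.

\emph{Step 3: forks are separated.} Suppose $|p_v-p_{v'}|\leq\kappa_m$ for distinct forks. The matrix $g=\phi_v^{-1}\phi_{v'}$ is a non-empty reduced word of length at most $2m$, after cancellation. We have $p_vg=\theta p_{v'}$ with $0<\theta\leq\|g\|\leq\mu^{-m}$, and so $|p_vg-\theta p_v|\leq\mu^{-m}\kappa_m$.

The eigenvalues $\theta_l$ of $g$ are at least $\varsigma=e^{-C(2m)^\beta}$ apart. By Lagrange's formula, its spectral projectors $\Pi_l$ have norm at most $(2\mu^{-m}/\varsigma)^{n-1}$. The identity
\[
(\theta_l-\theta)p_v\Pi_l=(p_vg-\theta p_v)\Pi_l
\]
gives $|p_v\Pi_l|\leq e^{Cm^\beta}\kappa_m$ whenever $|\theta_l-\theta|\geq\varsigma/2$. At most one eigenvalue is closer to $\theta$, and one must be, since $\sum_lp_v\Pi_l=p_v$. It is real, for otherwise its conjugate would be equally close.

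Hence $p_v$ is within $e^{Cm^\beta}\kappa_m$ of a real unit eigenrow $e$ of $g$. For large $K_1$ and $m$, we get $e\in\Omega$ and, by \eqref{fork}, $\Delta(e)\leq\sqrt{\kappa_m}$. This is the excluded event $\mathcal E_m$.

\emph{Step 4: forks are few.} For distinct forks, draw an arrow $v\to v'$ if the direction of some $p_v\phi_w$ with $1\leq|w|\leq T$ is within $2\kappa_m^2$ of that of $p_{v'}\phi_{i_{v'}}$. Each $\phi_i$ acts on directions by a bi-Lipschitz map. By Step 3, for large $m$, a given $v$, $w$ and letter $i_{v'}$ determine at most one $v'$. So the out-degrees are at most $L^{T+2}$, and the graph can be colored with $2L^{T+2}+1$ colors.

If there were $B_0\triangleq n(2L^{T+2}+1)$ forks, some $n$ of them would have no arrows between them. Since they have directions in $\Omega$ and $\kappa_0>2\kappa_m^2$, their triples would be $2\kappa_m^2$-isolated. Replacing $u$ by the nearest net point moves the direction of $u_w$ by at most $2\mu^{-|w|}\eta_m$. For large $K_2$, this produces the excluded event $\mathcal E_m'$.

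Thus there are fewer than $B_0$ forks, and the tree has at most $B\triangleq LB_0$ leaves. This proves \eqref{bounded}, and hence $H=0$.

\emph{Step 5: the recursion.} Take $m=\lfloor(ct)^{1/\beta}\rfloor$ in \eqref{rec}, with $c=\min\{\frac12,\ln(1/\lambda)/(2K_2)\}$. For large $t$ we have $\bar x\lambda^t\leq\eta_m$, and so
\[
\Gamma(t)\leq B\,\Gamma\big(t-\lfloor(ct)^{1/\beta}\rfloor\big).
\]
The argument drops to a bounded value after $O(\ln t)$ iterations if $\beta=1$, and after $O(t^{1-1/\beta})$ iterations if $\beta>1$. Lemma~\ref{reduce}(a) completes the proof. \hfill$\blacksquare$

The set $\mathbf D_\xi$ is not a polytope, but semicontinuity transfers part of the result to polytopes.

\begin{coro}\label{poly}
For almost every quadratically stable tuple, in any dimension, and every $\gamma>0$, there is a set of disturbance polytopes with the following properties. It is open and dense, in the Hausdorff metric, among all polytopes containing the origin. For each of its members, the algorithm stores $O(f_{\min}^{-\gamma})$ inequalities when $f_{\min}>0$.
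\end{coro}
\begin{proof}
By Lemma~\ref{reduce}(d), the condition $H<\gamma\ln(1/\lambda)$ is open among compact convex sets containing the origin. It is dense by Lemma~\ref{dioph} and Theorem~\ref{smooth} with $\rho\to0$. Polytopes are dense among these sets. Now apply Lemma~\ref{reduce}(b) and (c).
\end{proof}

\begin{remark}
The corollary does not bound the number of vertices of the polytopes. The proofs also give no numerical value for the constants $C$ in Theorems~\ref{planar} and \ref{smooth}.
\end{remark}

\section{An Example with Exponentially Many Halfspaces}
Consider the second-order system with
\begin{gather*}
\phi_\pm=\begin{bmatrix}\pm3/4&0\\ \mp3/16&9/16\end{bmatrix},\\
\mathbf D=\mathrm{conv}\{\pm(\tfrac12,1)^\intercal,\ \pm(\tfrac12,0)^\intercal\},\\
\mathbf S_0=\{x:|x_1|\leq3,\ |x_2|\leq\tfrac{17}7+\varepsilon\},
\end{gather*}
where $x_1$ and $x_2$ now denote coordinates. Gershgorin's theorem applied to $\phi_\pm\phi_\pm^\intercal$ gives $\|\phi_\pm\|^2\leq45/64$.

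\begin{theo}\label{lower}
For $0<\varepsilon<1/4$, this system has $f_{\min}=\varepsilon$, and its MARPI set has at least $\varepsilon^{-1/16}/3$ edges. For $\varepsilon=0$, the MARPI set is non-empty and is not a polygon.
\end{theo}
\begin{proof}
Let $\chi(x)=x_2+x_1^2/4-17/7$ and $d^*=(\frac12,1)^\intercal$. Direct substitution gives $\chi(\phi_\pm x+d^*)=\frac9{16}\chi(x)$. The strip $|x_1|\leq2$ is robustly invariant, and $|\partial\chi/\partial x_1|\leq1$ on it. Every $d\in\mathbf D$ satisfies $d_2^*-d_2\geq|d_1^*-d_1|$. Hence $\{|x_1|\leq2,\ \chi\leq0\}$ is robustly invariant, and it contains the origin. It follows that $V(\pm1,0)\leq2$ and
\[
V(t,1)\leq q(t)\triangleq t^2+17/7 .
\]

Put $\tau_\pm(t)=\pm(4t-1)/3$ and $I=[-\frac14,\frac34]$. For $t\in I$,
\begin{gather*}
(t,1)\phi_\pm=\tfrac9{16}(\tau_\pm(t),1),\\
q(t)=h(t,1)+\tfrac9{16}\,q(\tau_\pm(t)),
\end{gather*}
because $h(t,1)=t/2+1$. Choosing the sign that makes $\tau_\pm(t)\geq0$ keeps $t$ in $I$. Telescoping gives $V(t,1)=q(t)$ on $I$. As $V$ is even, $f_{\min}=\varepsilon$.

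The only point of $\{\chi\leq0\}$ at which $(t,1)x=q(t)$ is $(2t,\frac{17}7-t^2)^\intercal$. For $t\in I$, this point therefore lies in the closed convex hull of the mRPI set, and hence in $\mathbf S$.

Call a word \emph{good} if the corresponding orbit of $0$ under the maps $\tau_\pm$ stays in $I$, and let $t_w$ be its endpoint. Both signs are allowed when $t\in J\triangleq[\frac1{16},\frac7{16}]$. Starting in $I\setminus J$ and using the non-negative choice, the orbit either enters $J$ earlier or passes through $(\frac14,\frac23]$, $(\frac14,\frac59]$ and $(\frac14,\frac{11}{27}]\subset J$. So there are at least $2^{\lfloor k/4\rfloor}$ good words of length $k$.

Along an orbit, the integers $n_k=3^kt_{w|k}$ satisfy $n_k=\pm(4n_{k-1}-3^{k-1})$. The residue of $n_k$ modulo $4$ determines the last sign, and then $n_{k-1}$. Hence distinct words of length $k$ have endpoints at least $3^{-k}$ apart.

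For $t\in I$, let
\[
y(t)\triangleq\max\{x_2:(2t,x_2)^\intercal\in\mathbf S\}-(\tfrac{17}7-t^2)\geq0 .
\]
For a good word of length $k$, inequality \eqref{rows} with $a=(0,1)$ reads $t_wx_1+x_2\leq q(t_w)+\delta$, where $\delta=(16/9)^k\varepsilon$. Thus $y(t_w)\leq\delta$. If two such endpoints $t,t'$ lie below the same upper edge of $\mathbf S$, then
\[
0\leq y\big(\tfrac{t+t'}2\big)\leq\delta-\tfrac14(t-t')^2 .
\]
This is impossible when $2\sqrt\delta<3^{-k}$, that is, when $4\cdot16^k\varepsilon<1$. For the largest such $k$ we have $16^k\geq1/(64\varepsilon)$, so $\mathbf S$ has at least $2^{\lfloor k/4\rfloor}\geq\varepsilon^{-1/16}/3$ edges. For $\varepsilon=0$, the argument applies to every $k$.
\end{proof}

\begin{remark}
The algorithm needs only $O(\ln(1/\varepsilon))$ passes here, so the output is exponential in the number of passes, and no rule for discarding halfspaces can prevent this. The case $\varepsilon=0$ also shows that finite determination in \cite[Theorem~3]{db} requires $f_{\min}>0$, as is known for time-invariant systems \cite{sd}.
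\end{remark}

\section{Conclusion}
Exponential growth of the number of halfspaces at small margins requires exponentially many tied worst-case switching sequences. Such ties occur already for two vertices in the plane. They are absent for almost every planar system whose disturbance polytope does not have the origin as a vertex. In every dimension, they are almost surely absent for Diophantine vertices after a random rounding of the disturbance set, and for a dense class of rational vertices the algorithm then stores only polynomially many inequalities in the number of passes. Two questions are not settled here. One is whether $H=0$ for almost every tuple when $n\geq3$ and $\mathbf D$ is a fixed polytope. The other is whether a polynomial bound holds for almost every tuple.

\section*{Appendix}
\subsection{Proof of Lemma~\ref{triple}}
Let $\lambda=\max Q_0$. Let $v$ be the longest common prefix of $w$ and $w'$, followed in them by $i$ and $i'$. Let $vg$ be that of $w$ and $w''$, followed by $j$ and $j'$. Then $g$ begins with $i$, and $|vg|<T$.

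The circle of unit rows splits into $O(k)$ closed arcs such that, on each arc and for each prefix $z$ of the three words, $h(uA_z)=uA_zd_z$ with a fixed vertex $d_z$. The arcs do not depend on $\sigma$. Fix one, and put
\begin{align*}
x_w(\sigma)&\triangleq\sum_{t=0}^k\sigma^tA_{w|t}\,d_{w|t},\\
\Pi(\sigma)&\triangleq\det[x_w-x_{w'},\ x_w-x_{w''}].
\end{align*}
If the three words have zero regret from a row $u$ in this arc, then $ux_w$, $ux_{w'}$ and $ux_{w''}$ are all within $C\lambda^k$ of $V(u)$. Hence $|\Pi(\sigma)|\leq C\lambda^k$.

The lowest term of $\Pi$ has degree $e=|v|+|vg|+2\leq2T$. Its coefficient is $\det A_v$ times a determinant \eqref{gen}. Only finitely many such coefficients occur for a given $T$, so their moduli are bounded below.

Fix $\lambda<R'<R<1$. The polynomial $f=\Pi/\sigma^e$ satisfies $|f(0)|\geq c$, and $|f|\leq C$ on the complex disc $|\sigma|\leq R$. By Jensen's formula, it has at most $m_1$ zeros $z_l$ in $|\sigma|<R'$. Here $c$, $C$ and $m_1\geq1$ do not depend on $k$, the words or the arc.

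Divide $f$ by the Blaschke product of these zeros for the disc of radius $R'$. The quotient has no zeros in that disc, is bounded by $C$, and has modulus at least $c$ at the origin. Harnack's inequality bounds its modulus below on $|\sigma|\leq\lambda$. Therefore
\[
|\Pi(\sigma)|\geq c\prod_l|\sigma-z_l|\qquad\forall\sigma\in Q_0 .
\]
So $|\Pi|\leq C\lambda^k$ holds on a set of measure $O(\lambda^{k/m_1})$. Summing over the $O(k)$ arcs proves the lemma.

\subsection{Proof of Lemma~\ref{average}}
\emph{A family independent of $\sigma$.} Choose $m$ with $Z_{\sigma^*}(m)\leq e^{m(P(\sigma^*)+\epsilon/2)}$. For $|v|=m$, let $U_v^0$ be the compact set of unit rows from which $v$ has zero regret at $\sigma^*$. Choose a finite union $U_v$ of closed arcs containing $U_v^0$ in its interior. By compactness, we can choose them so small that any collection of the $U_v$ with a common point corresponds to a collection of the $U_v^0$ with a common point. For $\sigma$ in a small neighborhood $Q$ of $\sigma^*$, every unit row from which $v$ has zero regret at $\sigma$ lies in $U_v$.

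Split a word $w$ of length $k$ into blocks $v_1,v_2,\dots$ of length $m$ and a shorter remainder. Let $U_w$ be the set of unit rows $u$ such that the direction of $uA_{v_1\cdots v_{t-1}}$ lies in $U_{v_t}$ for every block $v_t$. Let $\mathcal C^*$ consist of the sets of words whose $U_w$ have a common point. Then $\mathcal C_\sigma(k)\subseteq\mathcal C^*$ for all $\sigma\in Q$. By \eqref{sub},
\begin{equation}\label{Zstar}
Z^*\triangleq Z(\mathcal C^*)\leq L^{rm}e^{k(P(\sigma^*)+\epsilon/2)} .
\end{equation}

Each $U_w$ is closed and has $O(k)$ boundary points. Let $E_w$ consist of these and one fixed point of the circle. If three sets $U_w$ have a common point, they have one in one of the three sets $E_w$. This is the step that uses the one-dimensionality of the circle.

\emph{Levels.} Remove a largest member of $\mathcal C^*$, then a largest member among the remaining words, and so on, until only words with empty $U_w$ remain. Let $\omega(w)$ be the size of the set with which $w$ was removed. The indicators of these sets form a packing, so
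\begin{equation}\label{omega}
\sum_w\omega(w)^{r-1}\leq Z^* .
\end{equation}
Define the levels $W_\ell\triangleq\{w:2^\ell\leq\omega(w)<2^{\ell+1}\}$, of which $O(k)$ are non-empty. Then $|W_\ell|\leq Z^*2^{-\ell(r-1)}$. Every member of $\mathcal C^*$ has fewer than $2^{\ell+1}$ words in $W_\ell$, because all of $W_\ell$ was still present when its first word was removed.

Let $\ell\leq\ell',\ell''$. We count the triples in $W_\ell\times W_{\ell'}\times W_{\ell''}$ that belong to $\mathcal C^*$. Choose one word $w$ of the triple, then a point of $E_w$, and then the other two words among those whose sets contain that point. The number of triples is at most
\begin{equation}\label{count}
CkZ^*\,2^{\ell+\ell'+\ell''-r\ell}.
\end{equation}

\emph{Exposed words.} Put $\tau=e^{-c_0k/3}$. Call $w\in W_\ell$ \emph{exposed} at $\sigma$ if, for some $\ell',\ell''\geq\ell$, it forms a staggered tied triple with at least $\tau^22^{\ell'+\ell''}$ pairs in $W_{\ell'}\times W_{\ell''}$. Let
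\[
X_\sigma\triangleq\sum_\ell2^{\ell(r-1)}\big|\{w\in W_\ell:w\text{ is exposed at }\sigma\}\big| .
\]
By Lemma~\ref{triple}, each staggered triple is tied on a set of measure at most $C\tau^3$. Using \eqref{count} and summing over the $O(k^3)$ choices of levels gives
\begin{equation}\label{X}
\int_QX_\sigma\,d\sigma\leq Ck^4\tau Z^* .
\end{equation}

\emph{Bounding a packing.} Let $\sigma\in Q$, and let $f_l$ belong to a packing for $\mathcal C_\sigma(k)$, with $g_l^*>0$. Among the $L+1$ prefixes of length $T$ with the largest masses $g_l$, choose three staggered ones $v_1,v_2,v_3$. For each $s=1,2,3$, choose a level $\ell_s$ such that the set $P_s$ of words of $W_{\ell_s}$ that begin with $v_s$ and lie in the support of $f_l$ has $f_l$-mass at least $g_l^*/(Ck)$. H\"older's inequality gives
\begin{equation}\label{holder}
\Big(\frac{g_l^*}{Ck}\Big)^r\leq|P_s|^{r-1}\sum_{w\in P_s}f_l(w)^r .
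\end{equation}

If $|P_s|\leq\tau2^{\ell_s}$ for some $s$, the right-hand side of \eqref{holder} is at most $\tau\sum_wf_l(w)^r\omega(w)^{r-1}$.

Otherwise, take $s$ with the smallest level. Every triple in $P_1\times P_2\times P_3$ is staggered and tied, so every word of $P_s$ is exposed. The right-hand side of \eqref{holder} is then at most $2^{r-1}\sum_{w\in P_s}f_l(w)^r2^{\ell_s(r-1)}$.

Summing over $l$, and using $\sum_lf_l(w)^r\leq1$ and \eqref{omega}, we obtain
\[
Y_\sigma(k)\leq(Ck)^r\big(\tau Z^*+2^{r-1}X_\sigma\big).
\]
The lemma follows from \eqref{Zstar} and \eqref{X}.

\subsection{Proof of Lemma~\ref{dioph}}
For a non-empty reduced word $g$ of length $m$, let $P_g$ be the discriminant of its characteristic polynomial multiplied by $(\prod_i\det\phi_i)^{mn(n-1)}$. This is an integer polynomial of degree at most $Cm$ in the entries of the tuple. At a fixed invertible tuple, the eigenvalues of $g$ are at most $e^{Cm}$ in modulus. It therefore suffices to prove $|P_g|\geq e^{-Cm^\beta}$ for all $g$. The invertibility conditions hold on an open set of full measure.

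\emph{Rational tuples.} At a rational tuple, $P_g\neq0$ implies $|P_g|\geq e^{-Cm}$. We construct a dense set of rational tuples at which no $P_g$ vanishes, by a non-archimedean ping-pong argument in the manner of \cite{tits}.

Choose invertible integer matrices $B_i$ such that all minors of $B_i^{-1}B_j$, $i\neq j$, are non-zero. Choose a prime $\mathfrak p$ for which these minors and the $\det B_i$ are $\mathfrak p$-adic units. Put
\[
E=\mathrm{diag}(1,\mathfrak p,\dots,\mathfrak p^{n-1}),\qquad\phi_i=B_iEB_i',
\]
where $B_i'$ is any rational matrix with $\mathfrak p$-integral entries and $B_i'\equiv B_i^{-1}\pmod{\mathfrak p}$. Such tuples are dense.

After conjugation, we may assume that $g$ is cyclically reduced, of length $m\geq1$, with $m_-$ inverse letters. It is conjugate to a product of $m$ factors $E^{\pm1}$, each followed by a $\mathfrak p$-integral matrix. Modulo $\mathfrak p$, that matrix is the identity between equal letters, and is some $B_i^{-1}B_j$ with $i\neq j$ otherwise.

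On the $s$-th exterior power, $E$ is $\mathfrak p^{s(s-1)/2}$ times a matrix congruent to a rank-one coordinate projection. The same is true of $E^{-1}$, with the factor $\mathfrak p^{s(s-1)/2-s(n-1)}$. After removing these powers, the trace of the product is congruent to a product of minors that are units. So the $s$-th elementary symmetric function of the eigenvalues has valuation
\[
m\,s(s-1)/2-m_-\,s(n-1).
\]
This is strictly convex in $s=0,\dots,n$. The Newton polygon thus has $n$ distinct slopes, and the eigenvalues are distinct.

\emph{Almost every tuple.} By the construction above, each $P_g$ is a non-zero integer polynomial, so it has a coefficient of modulus at least one. Its maximum on any cube $\mathcal Q\supseteq[-1,1]^{Ln^2}$ is therefore at least $e^{-Cm}$. The Remez inequality of \cite{bg} states that, for a convex body $\mathcal Q\subset\mathbb R^D$, a subset $\mathcal A$ of positive measure and a polynomial $P$ of degree at most $d$,
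\[
\sup_{\mathcal Q}|P|\leq\big(4D\,\mathrm{vol}\,\mathcal Q/\mathrm{vol}\,\mathcal A\big)^d\sup_{\mathcal A}|P| .
\]
Hence $|P_g|\leq e^{-Km^2}$ holds on a subset of $\mathcal Q$ of measure at most $Ce^{-cKm}$. For large $K$, this is summable over the at most $(2L)^m$ words of each length $m$. By the Borel--Cantelli lemma, almost every tuple has only finitely many exceptional words, and for these $P_g\neq0$ almost everywhere.

\subsection{Proof of Lemma~\ref{gap}}
\emph{(a)} Fix $i\neq i'$, and put $q=p\phi_i$ and $q'=p\phi_{i'}$. These rows are distinct. If they have the same direction, then $V(q)\neq V(q')$, because $V$ is positive and homogeneous. So assume that their directions differ.

To a row $q$ and an infinite word $w$, associate the finite measure on the sphere that places mass $|q_{w|t}|$ at the direction of $q_{w|t}$, for each $t\geq0$. Then $V(q)$ is the largest integral of $h_\xi$ against such a measure. It is convex in each coefficient $\xi_{j,z}$. Where it is differentiable in $\xi_{j,z}$, the derivative is $\rho c_n8^{-j}$ times the integral of $\psi_{j,z}$ against any maximizing measure.

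Two convex functions of one variable have equal derivatives at almost every point where they agree. So, almost surely on the event $V(q)=V(q')$, all maximizing measures for $q$ and for $q'$ give the same integral to every $\psi_{j,z}$. At each point of the sphere, there are functions $\psi_{j,z}$ that equal one there and have arbitrarily small support on the sphere. The maximizing measures are purely atomic, so they all equal one measure $\pi$.

Since $\pi$ has an atom at the direction of $q'$, a maximizing path from $q$ reaches a positive multiple $\theta q'$ for the first time at some step $t\geq1$. Continue from there with a maximizing word for $q'$. The resulting path is still maximizing, so $\pi=\pi_0+\theta\pi$, where $\pi_0\neq0$ has no mass at the direction of $q'$. Comparing masses at that direction gives $\theta=1$, and then $\pi_0=0$. This contradiction shows that the event has probability zero.

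\emph{(b)} Choose $j$ with $3\cdot2^{-j}\leq\kappa<6\cdot2^{-j}$, and put $\alpha=\rho c_n8^{-j}$. For each $l$, choose $z_l\in\mathcal N_j$ within $2^{-j}$ of the direction of $p_l\phi_{i_l}$. On the sphere, $\psi_{j,z_l}$ equals one at that direction and vanishes at distances above $\kappa$ from it. In particular, the $z_l$ are distinct.

Condition on all other coefficients, and change $(\xi_{j,z_l})_{l\leq s}$ by a vector $y$. By isolation, the sum in \eqref{V} along any path from $p_l\phi_{i_l}$ changes by $\alpha|p_l\phi_{i_l}|y_l$ plus an error. Along any path from $p_l\phi_{i_l'}$, it changes by an error alone. Each error is at most
\[
\alpha n\|y\|_\infty\lambda^{T+1}/(1-\lambda)\leq\alpha\mu\|y\|_\infty/4 .
\]
The same bounds hold for the maxima over paths. For an index $l$ with $|y_l|=\|y\|_\infty$, the difference $V(p_l\phi_{i_l})-V(p_l\phi_{i_l'})$ thus changes by at least $\alpha\mu\|y\|_\infty/2$ in modulus.

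The coefficient vectors for which all $s$ gaps are at most $\eta$ therefore lie in a cube of side $4\eta/(\alpha\mu)$. Since $\alpha\geq\rho c_n(\kappa/6)^3$, the bound follows.

\end{document}
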